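\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\ww}{\mathcal{W}}
\newcommand{\D}{{\rm d}}
\newcommand{\TV}{{\rm TV}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}[dfn]{Remark}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\begin{document}
\title{\bf Choosing the neurons before the labels:\\ sharp representer theorems for random inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the reproducing kernel Banach space of one hidden layer ReLU networks, learning from $N$ samples has a solution with $N$ neurons. Unlike the centers of a kernel method, these neurons depend on the labels. We determine the price of choosing them from the inputs alone, when the inputs are random points of a ball in $\R^d$. Up to logarithmic factors, the best set of $M\ge 2N$ neurons increases the norm of the solution by a worst case factor $1+\sqrt N(N/M)^{\kappa/d}$, where $\kappa=2$ for $d=2$ and $\kappa=3/2$ for $d\ge3$. A bounded loss therefore takes about $N^{3/2}$ neurons in the plane and $N^{1+d/3}$ in higher dimension. No subspace of infinite width networks does better than these thresholds. We prove the analogous results for all powers of the ReLU.
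\end{abstract}

\section{Introduction}

The representer theorem of kernel methods gives two pieces of information. A solution for $N$ samples needs only $N$ basis functions, and these functions are known as soon as the inputs are. For neural networks with total variation regularization, the first statement remains true \cite{bach,pn,bdrv}. The second, which is the one that turns the theorem into an algorithm, does not.

Bartolucci, De Vito, Rosasco and Vigogna locate the difficulty in \cite[Corollary 3.8]{bdrv}. They split the space of measures parameterizing the networks into a subspace $\ww$ of dimension at most $N$ and the subspace $\mathcal V$ of measures whose networks vanish on the inputs. Training becomes a minimization over $\ww$, with an inner minimization over $\mathcal V$. In a Hilbert space the inner problem can be dropped, while here it cannot. We ask how much is lost by dropping it, and how much $\ww$ must be enlarged to keep the loss bounded.

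Two bounds are available. For the ReLU, one can allot a few variables to each activation pattern of the inputs \cite{pe}. This loses nothing, but random inputs in $\R^d$ have of the order of $N^d$ patterns. At the other end, a general discretization theorem \cite{kpuu} gives $2N$ neurons that lose a factor $O(\sqrt N)$.

For random inputs we find the whole trade-off, up to logarithms. The factor $\sqrt N$ is unavoidable with $O(N)$ neurons, and the loss stays polynomial until the number of neurons reaches $N^\alpha$, where
\begin{equation}\label{eq:alpha}
\alpha=1+\frac1m\quad (d=2),\qquad\qquad \alpha=1+\frac d{2m-1}\quad(d\ge3),
\end{equation}
and $m-1$ is the power of the ReLU. From there on the loss is bounded. The same threshold holds for arbitrary subspaces $\ww$. Since $1<\alpha<d$, the reduction in \cite{bdrv} cannot be made Hilbert-like with nearly $N$ dimensions, and yet most activation patterns are superfluous.

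The threshold comes from a resolution limit. The inputs are about $N^{-1/d}$ apart, but they locate a neuron at the finer scale $N^{-\alpha/d}$. Above this scale we build a linear combination of the labels that responds to the neurons near a given hyperplane and to almost nothing else. Below it, we use the Radon inversion formula to repair cheaply the effect of moving a neuron.

Section~\ref{sec:back} recalls the setting. Section~\ref{sec:main} states the results and compares them with earlier work. The lower bounds are proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Appendix~\ref{app} states three known theorems used in the proofs.

\medskip
\paragraph{\bf Notation.}
We write $\B$ for the closed unit ball of $\R^d$, and
\[
\ell=\log N,\qquad h=N^{-1/d},\qquad k=m-1 .
\]
Positive constants $c,C$ may change from line to line. They depend only on $d$, $m$, the smoothing function $\beta$ and the input density $p$ introduced below. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le \ell^Cb$. In the proofs, $N$ is larger than a suitable constant.

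\section{Background: the ReLU Banach space and its subspaces}\label{sec:back}

\subsection{The hypothesis space}
Fix integers $d,m\ge2$. Let $\Xi=S^{d-1}\times\R$, and for $\theta=(n,t)\in\Xi$ let
\[
\rho_\theta(x)=\sigma_m(n\cdot x-t),\qquad \sigma_m(s)=\max\{0,s\}^{k}/k! .
\]
We call both $\theta$ and $\rho_\theta$ a neuron, and say that it is \emph{active} at $x$ if $n\cdot x>t$. Let $\beta:\Xi\to(0,\infty)$ be continuous, with $(1+|t|)^k\beta(n,t)$ bounded. This includes all smoothing functions allowed in \cite[Section 4.1]{bdrv}. The space $\mathcal B_m$ consists of the functions
\[
f_\mu=\int_\Xi\rho_\theta\,\beta(\theta)\,\D\mu(\theta),\qquad \mu\in\mm(\Xi),
\]
where $\mm(\Xi)$ is the space of bounded real measures. Its norm is $\inf\{\|\mu\|_\TV:f_\mu=f\}$. Given inputs $X=(x_1,\dots,x_N)$, labels $y\in\R^N$ and a loss function $L\ge0$, training amounts to
\begin{equation}\label{eq:erm}
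\inf_{\mu\in\mm(\Xi)}\Big(\frac1N\sum_{i=1}^NL(y_i,f_\mu(x_i))+\|\mu\|_\TV\Big).
\end{equation}
Throughout, the inputs are independent, with a density $p$ that is supported in $\B$ and bounded there above and below by positive constants.

\subsection{The cost of a subspace}
Let $A\mu=(f_\mu(x_i))_{i\le N}$. For a subspace $\ww\subset\mm(\Xi)$ put
\[
\|y\|_\ww=\inf\{\|\mu\|_\TV:\mu\in\ww,\ A\mu=y\}\in[0,\infty].
\]

\begin{dfn}
The \emph{cost} of a finite dimensional subspace $\ww$ is
\[
\Gamma(\ww)=\sup\{\|A\mu\|_\ww:\mu\in\mm(\Xi),\ \|\mu\|_\TV\le1\}.
\]
A finite set $S\subset\Xi$ is identified with the space of measures supported on it, and
\[
\Gamma_X(M)=\inf\{\Gamma(S):S\subset\Xi,\ |S|\le M\}.
\]
\end{dfn}

Thus $\Gamma(\ww)\ge1$ is the largest factor by which restriction to $\ww$ increases the minimal norm of an interpolant. The set $S$ may depend on $X$ in any way, but must serve all labels. By convexity,
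\begin{equation}\label{eq:atoms}
\Gamma(\ww)=\sup_{\theta\in\Xi}\|A\delta_\theta\|_\ww .
\end{equation}

\begin{rmk}[Regularized risk]
Restricting \eqref{eq:erm} to $\ww$ multiplies its value by at most $\Gamma(\ww)$. For the square loss no smaller factor works. Indeed, the restricted value for labels $sy$, divided by $s$, tends to $\|y\|_\ww$ as $s\to\infty$, and likewise without the restriction.
\end{rmk}

A \emph{certificate} is a function on $\Xi$ of the form $g(\theta)=\beta(\theta)\sum_i c_i\rho_\theta(x_i)$ with $c_i\in\R$. The integral $\int g\,\D\mu$ depends only on $A\mu$. By \eqref{eq:atoms} and the separation theorem,
\begin{equation}\label{eq:dual}
\Gamma(S)=\sup_{g\ne0}\frac{\sup_\Xi|g|}{\max_S|g|},
\end{equation}
where $g$ ranges over the certificates.

\section{Representer theorems with neurons fixed in advance}\label{sec:main}

\subsection{The trade-off between width and norm}
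Define
\[
\lambda(M)=\sqrt N\,\Big(\frac NM\Big)^{\kappa/d},\qquad
\kappa=\begin{cases}m& d=2,\\ m-\frac12& d\ge3.\end{cases}
\]
With $\alpha$ as in \eqref{eq:alpha}, we have $\lambda(N^\alpha)=1$.

\begin{thm}\label{thm:main}
There is a constant $C$ such that, for $N\ge C$, the following statements hold with probability at least $1-C/\log N$.
\begin{enumerate}
\item[(i)] For every integer $M\ge2N$,
\[
(\log N)^{-C}\lambda(M)\ \le\ \Gamma_X(M)\ \le\ C+(\log N)^{C}\lambda(M).
\]
\item[(ii)] For every integer $M\ge N$ and every subspace $\ww\subset\mm(\Xi)$ of dimension at most $M$,
\[
\Gamma(\ww)\ \ge\ (\log N)^{-C}\lambda(M)^{d/(d+\kappa)} .
\]
\end{enumerate}
\end{thm}

Taking $M$ close to $N^\alpha$ gives the threshold.

\begin{cor}\label{cor:threshold}
With the same probability, there is a set of at most $N^\alpha(\log N)^C$ neurons, depending only on the inputs, over which \eqref{eq:erm} is solved within a constant factor for all labels and all losses. Conversely, every subspace of dimension at most $N^{\alpha-\epsilon}$, with $0<\epsilon\le\alpha-1$, has cost at least $N^{\epsilon\kappa/(d+\kappa)}(\log N)^{-C}$.
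\end{cor}

\begin{rmk}[Hard labels]
In both lower bounds the labels are the noiseless outputs of a single neuron. The exponents do not depend on $\beta$.
\end{rmk}

\begin{rmk}[Resolution]
By \cite[Theorem 4.1]{bdrv}, the function $f_\mu$ determines $\mu$ up to the orientation of the hyperplanes. Lemmas~\ref{lem:plate} and~\ref{lem:sampling} give a counterpart for finite samples. Fix $\theta_0=(n_0,t_0)$ with $|t_0|\le1/4$. With high probability, every $\mu$ with $\|\mu\|_\TV\le\log N$ and $A\mu=A\delta_{\theta_0}$ has mass within distance $N^{-\alpha/d}(\log N)^C$ of $\pm\theta_0$. For the ReLU in the plane this scale is $N^{-3/4}$, whereas the inputs are about $N^{-1/2}$ apart.
\end{rmk}

\begin{rmk}[What is left open]
We have not optimized the logarithms, and the dimension is fixed. For general subspaces we determine the threshold $\alpha$, but below it the bound (ii) does not match the upper bound in (i).
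\end{rmk}

\subsection{Discussion: relation to earlier work}
Pilanci and Ergen \cite{pe} write ReLU training as an exact convex program indexed by activation patterns, and propose subsampling the patterns. The same partition of the parameter space is used in \cite{ddb,dbc} to study sparsity. Kim and Pilanci \cite{kp} show that random subsampling loses a factor $O(\sqrt{\log N})$ for Gaussian inputs with $N$ proportional to $d$. Theorem~\ref{thm:main} concerns fixed $d$, and its lower bounds apply to every selection rule that does not see the labels. We know of no earlier determination of $\Gamma_X(M)$, or of $\alpha$, for random inputs.

By \eqref{eq:dual}, part (i) is a sampling discretization theorem for the uniform norm on the span of $N$ random ridge functions. The bound $O(\sqrt N)$ of \cite{kpuu} holds for every $N$-dimensional space and is known to be sharp for some. We show that it is sharp, up to logarithms, for these spans, and we find how it improves with $M$. Lower bounds on Kolmogorov widths \cite{barron,sx} also limit the power of fixed features. They measure the approximation error on a whole domain, whereas on a finite sample $N$ fixed neurons can fit all labels exactly and only the norm is at stake.

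Several of our tools are borrowed. The iteration in Lemma~\ref{lem:sampling} is the golfing scheme of Gross \cite{gross}, used for total variation certificates in \cite{pkp}. The test function of Lemma~\ref{lem:plate} is a localized ridgelet in the spirit of Cand\`es \cite{candes}. Polynomial interpolation in the parameters appears in \cite{sx}, and the Sobolev bound through the Radon transform in \cite{owss,msx}. We also use $\epsilon$-nets \cite{hw} and leverage score sampling \cite{bach2}. The main new step is the anisotropic filter of Lemma~\ref{lem:filter}, which lets the golfing scheme work below the spacing of the inputs.

\section{Proofs of the lower bounds}\label{sec:lower}

For a scale $0<w\le h$ in the parameter space, put
\[
\lambda_1(w)=Nh\,(w/h)^m,\qquad \lambda_2(w)=\sqrt N\,(w/h)^{m-1/2}.
\]
Their ratio is $\lambda_1/\lambda_2=(w/h^{d-1})^{1/2}$. Let $w=M^{-1/d}$ with $M\ge N$. If $d=2$, then $\lambda(M)=\lambda_1\le\lambda_2$. If $d\ge3$, then $\lambda(M)=\lambda_2$, and $\lambda_2\le\lambda_1$ for $M\le N^{d-1}$, hence for $M\le N^\alpha$. In both cases
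\begin{equation}\label{eq:min}
\min_{j=1,2}\lambda_j(M^{-1/d})\le\lambda(M),\qquad\text{with equality if }\lambda(M)\ge1 .
\end{equation}

In the next three lemmas we fix $\theta_0=(n_0,t_0)$ with $|t_0|\le1/4$, and $N^{-2}\le w\le h$. We use orthonormal coordinates $(x',x_\perp)\in\R^{d-1}\times\R$ centered at $t_0n_0$, with $x_\perp=n_0\cdot x-t_0$, and split directions accordingly as $n=(n',n_\perp)$. Let
\[
\Pi=\{|x'|\le1/4,\ |x_\perp|\le\ell w\}\subset\tfrac34\B,
\]
and let $U\subset\Xi$ be the set of points within Euclidean distance $4\ell^2w$ of $\theta_0$ or $-\theta_0$.

We first detect the neurons in $U$ by a function on the thin plate $\Pi$, ignoring the inputs.

\begin{lem}\label{lem:plate}
There are a function $\nu$ supported in $\Pi$, with $\|\nu\|_\infty\lessapprox w^{-m}$, and a function $G:\Xi\to[-1,1]$ such that
\[
G(\theta_0)=1,\qquad \sup_{\Xi\setminus U}|G|\le\frac1N,\qquad
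\sup_{\theta\in\Xi}\beta(\theta)\Big|\int\rho_\theta\,\nu\,\D x-G(\theta)\Big|\le\frac1N .
\]
\end{lem}

\begin{proof}
Let $a=\ell^{-2}\ge w$ and
\[
\Psi(x)=(2\pi a^2)^{-\frac{d-1}2}\exp\Big(-\frac{|x'|^2}{2a^2}-\frac{x_\perp^2}{2w^2}\Big)\cos\frac{\ell x_\perp}{w}.
\]
Put $\tilde\nu=(-\partial_\perp)^m\Psi$ and $G(\theta)=\int\rho_\theta\tilde\nu\,\D x$. Since $\sigma_m^{(m)}=\delta_0$, integration by parts gives $G=n_\perp^m\,\mathcal R\Psi$, where $\mathcal R$ is the Radon transform. In particular $G(\theta_0)=1$.

The function $\Psi$ is $\sqrt{2\pi}\,w\cos(\ell x_\perp/w)$ times a Gaussian density. Under this density, $n'\cdot x'+n_\perp x_\perp$ has variance $v^2=a^2|n'|^2+w^2n_\perp^2\ge w^2$. Conditionally on its value, $x_\perp/w$ is Gaussian with variance $a^2|n'|^2/v^2$. With $\tilde t=t-t_0n_\perp$, it follows that
\[
|G(n,t)|\le\frac wv\exp\Big(-\frac{\tilde t^{\,2}+\ell^2a^2|n'|^2}{2v^2}\Big)\le1 .
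\]
If $|n'|\ge\ell^2w$, then $v^2\le2a^2|n'|^2$. If $|n'|<\ell^2w$ and $|\tilde t|\ge\ell w$, then $v^2\le2w^2$. In both cases $|G|\le e^{-\ell^2/4}$. All remaining parameters lie in $U$.

Let $\nu$ be the restriction of $\tilde\nu$ to $\Pi$. Then $\|\nu\|_\infty\lesssim a^{1-d}\ell^mw^{-m}$. The last claim follows from $\beta(\theta)\rho_\theta(x)\lesssim(1+|x|)^k$ and the Gaussian tail bound $\int_{\R^d\setminus\Pi}(1+|x|)^k|\tilde\nu|\,\D x\le N^Ce^{-\ell^2/4}$.
\end{proof}

We want to replace $\nu$ by a measure on the inputs. Plain Monte Carlo sampling is too noisy, and we will cancel a smoothed version of the noise using further inputs. Smoothing on balls of radius about $h$ handles the neurons transversal to $\Pi$. Neurons nearly parallel to $\Pi$ need flatter ellipsoids of the same volume, and $O(\log\log N)$ shapes cover all angles.

\begin{lem}\label{lem:filter}
There is an even, $N^C$-Lipschitz function $T$ on $\R^d$, supported in the ball of radius $\ell^{-2}$ about zero, with
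\begin{equation}\label{eq:T}
\|T\|_2\le\ell^{-5}\sqrt N,\qquad \|T\|_\infty\le\ell^{-5}N,
\end{equation}
such that the functions $H_\theta=\rho_\theta-T*\rho_\theta$ vanish on $\B$ for $|t|>2$, and for all $\theta\in\Xi$
\begin{equation}\label{eq:H}
\|H_\theta\|_\infty\lessapprox h^k,\qquad \int_\Pi H_\theta^2\,\D x\lessapprox w\,h^{2k+1}.
\end{equation}
\end{lem}

\begin{proof}
Fix an even $\eta\in C_c^\infty$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k$. Let $b=\ell^{C_0}h$, with $C_0$ chosen below. Put $s_j=b^{2^{-j}}$ for $j\ge1$, and let $J$ be the first index with $s_J\ge1/2$. Then $2^J\lesssim\ell$. Define
\[
T_j(z)=b^{-d}\,\eta\Big(\frac{s_jz'}{b},\frac{z_\perp}{b\,s_j^{d-1}}\Big),\qquad
\delta_0-T=(\delta_0-T_1)*\dots*(\delta_0-T_J).
\]
Each $T_j$ has $L^1$ norm $\|\eta\|_1$, and convolution with it fixes the polynomials of degree at most $k$. Expanding the product gives $\|T\|_1\le\ell^{C_1}$ and $\|T\|_\infty\le\ell^{C_1}b^{-d}$, with $C_1$ independent of $C_0$. So \eqref{eq:T} holds for $C_0$ large. The support of $T$ has radius at most $J\sqrt b\le\ell^{-2}$, and the Lipschitz bound is clear. Convolution with $T$ also fixes those polynomials, so $H_\theta=0$ on $\B$ for $|t|>2$.

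Let $\phi=|n'|$. On the support of $T_j$ we have $|n\cdot z|\le\omega_j$, where $\omega_j=b(s_j+\phi/s_j)$. Hence $\rho_\theta-T_j*\rho_\theta$ vanishes where $|n\cdot x-t|>\omega_j$, and is $O(\omega_j^k)$ everywhere. On any unit disc parallel to $\{x_\perp=0\}$, the integral of its square is therefore at most $C\omega_j^{2k}\min\{1,\omega_j/\phi\}$. Now $H_\theta$ is the convolution of this function with a measure of total variation at most $\ell^C$. By Minkowski's inequality, for every $j\le J$,
\[
\|H_\theta\|_\infty\lessapprox\omega_j^k,\qquad
\int_\Pi H_\theta^2\,\D x\lessapprox w\,\omega_j^{2k}\min\{1,\omega_j/\phi\}.
\]
Taking $j=J$ gives the first bound in \eqref{eq:H}.

For the second, suppose first that $\phi<b^{3/2}$. Then $\omega_1\le2b^{3/2}$, so $\omega_1^{2k}\lesssim b^{2k+1}$ because $k\ge1$. Otherwise $s_1\le\phi^{1/3}$, and we take the largest $j\le J$ with $s_j\le\phi^{1/3}$. Either $j=J$ or $s_j=s_{j+1}^2>\phi^{2/3}$, so $s_j\ge\phi^{2/3}/2$. Hence $\omega_j\le3b\phi^{1/3}$ and $\omega_j^{2k+1}/\phi\lesssim b^{2k+1}$.
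\end{proof}

\begin{lem}\label{lem:sampling}
With probability at least $1-e^{-\ell^2/2}$, there is a real measure $\zeta$ supported on the inputs such that
\[
\sup_{\theta\in\Xi}\beta(\theta)\Big|\int\rho_\theta\,\D\zeta-\int\rho_\theta\,\nu\,\D x\Big|\lessapprox\frac1{\lambda_1(w)}+\frac1{\lambda_2(w)} .
\]
\end{lem}

\begin{proof}
Let $B=\ell^Ch^k$ be the bound on $\|H_\theta\|_\infty$ in \eqref{eq:H}. For a bounded function $u$ supported in $\B$, put
\[
[u]=\frac1{\sqrt N}\sup_{\theta\in\Xi}\|uH_\theta\|_2+\frac BN\|u\|_\infty .
\]
Lemmas~\ref{lem:plate} and~\ref{lem:filter} give
\begin{equation}\label{eq:start}
[\nu]\lessapprox\frac{(h/w)^{m-1/2}}{\sqrt N}+\frac{h^k}{Nw^m}=\frac1{\lambda_2(w)}+\frac1{\lambda_1(w)} .
\end{equation}

Take $I=\lceil\ell\rceil$ disjoint batches $X_1,\dots,X_I$ of $N'=\lfloor N/I\rfloor$ inputs each. Identifying functions with measures, set $\nu_0=\nu$ and
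\[
\zeta_i=\frac1{N'}\sum_{x\in X_i}\frac{\nu_{i-1}(x)}{p(x)}\,\delta_x,\qquad \nu_i=T*(\nu_{i-1}-\zeta_i).
\]
Each step enlarges the support by at most $\ell^{-2}$, so every $\nu_i$ is supported in $\B$. Condition on the first $i-1$ batches and write $u=\nu_{i-1}$. Then $\zeta_i$ has mean $u$.

Let $\xi$ be a function of one input with values in a Hilbert space, with $\|\xi\|\le R$ and $\E\|\xi\|^2\le s^2$. By Theorem~\ref{thm:bernstein}, outside an event of probability $2e^{-\ell^2}$, its average over $X_i$ differs from its mean by at most $C\ell^3(s/\sqrt N+R/N)$. We apply this three times.

(a) For $\xi(x)=u(x)H_\theta(x)/p(x)$ we have $s\lesssim\|uH_\theta\|_2$ and $R\lesssim B\|u\|_\infty$. Hence
\[
\Big|\int H_\theta\,\D(u-\zeta_i)\Big|\lesssim\ell^3[u].
\]

(b) For $\xi(x)=u(x)T(z-x)/p(x)$ we have $s\lesssim\|u\|_\infty\|T\|_2$ and $R\lesssim\|u\|_\infty\|T\|_\infty$. By \eqref{eq:T},
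\[
|\nu_i(z)|\lesssim\ell^{-2}\|u\|_\infty .
\]

(c) For $\xi(x)=u(x)T(\cdot-x)H_\theta(\cdot)/p(x)\in L^2(\R^d)$ we have $R\lesssim B\|u\|_\infty\|T\|_2\le N[u]\,\|T\|_2$. The family $\{H_\theta\}_{\theta\in\Xi}$ is invariant under translations, so we can take
\[
s^2\lesssim\int T(z)^2\int u(x)^2H_\theta(x+z)^2\,\D x\,\D z\le N[u]^2\|T\|_2^2 .
\]
By \eqref{eq:T}, we get $\|\nu_iH_\theta\|_2\lesssim\ell^{-2}\sqrt N\,[u]$.

Only $z\in\B$ and $|t|\le2$ matter. There the three quantities are Lipschitz in $z$ or $\theta$ with constant at most $N^C\|u\|_\infty$, while $[u]\ge N^{-C}\|u\|_\infty$. A union bound over nets of polynomial size and over $i$ makes (a), (b) and (c) hold for all $z,\theta,i$, with probability at least $1-e^{-\ell^2/2}$. On this event, (b) and (c) give $[\nu_i]\le\ell^{-i}[\nu]$ and $\|\nu_I\|_\infty\le\ell^{-I}\|\nu\|_\infty\le1/N$.

Put $\zeta=\sum_i\zeta_i$. Summing the identities $\nu_{i-1}-\zeta_i-\nu_i=(\delta_0-T)*(\nu_{i-1}-\zeta_i)$ and using that $T$ is even, we obtain
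\[
\int\rho_\theta\,\D(\nu-\zeta)=\int\rho_\theta\,\nu_I\,\D x+\sum_{i=1}^I\int H_\theta\,\D(\nu_{i-1}-\zeta_i).
\]
After multiplication by $\beta(\theta)$, the right side is $O(1/N+\ell^3[\nu])$. We conclude by \eqref{eq:start} and $\lambda_2(w)\le\sqrt N$.
\end{proof}

\begin{prop}\label{prop:peaks}
With probability at least $1-1/N$, the following holds for every integer $P\ge N$ with $\lambda(P)\ge1$. There are disjoint Borel sets $U_1,\dots,U_P\subset\Xi$, points $\theta_j\in U_j$ and certificates $g_j$ such that, with $\varepsilon=\ell^C/\lambda(P)$,
\[
g_j(\theta_j)\ge1-\varepsilon,\qquad \sup_\Xi|g_j|\le C+\varepsilon,\qquad \sup_{\Xi\setminus U_j}|g_j|\le\varepsilon .
\]
\end{prop}

\begin{proof}
Choose $\theta_1,\dots,\theta_P\in S^{d-1}\times[-\frac14,\frac14]$ so that the $2P$ points $\pm\theta_j$ are $cP^{-1/d}$-separated. Let $w=cP^{-1/d}/(10\ell^2)$, which lies in $[N^{-2},h]$ since $N\le P\le N^d$. Apply Lemmas~\ref{lem:plate} and~\ref{lem:sampling} at each $\theta_j$. This gives disjoint sets $U_j$ and measures $\zeta^{(j)}$ on the inputs. Put
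\[
g_j(\theta)=\frac{\beta(\theta)}{\beta(\theta_j)}\int\rho_\theta\,\D\zeta^{(j)} .
\]
The estimates follow from the two lemmas and \eqref{eq:min}, because $\beta$ is bounded above on $\Xi$ and below on compact sets. There are at most $N^{2d}$ pairs $(P,j)$, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We work on the event of Proposition~\ref{prop:peaks}.

For (i), let $|S|\le M$ and $P=M+1$. Since $\Gamma(S)\ge1$, we may assume $\lambda(P)\ge1$ and $\varepsilon\le1/2$. Some $U_j$ misses $S$. If $\mu$ is supported on $S$ and $A\mu=A\delta_{\theta_j}$, then
\[
\tfrac12\le g_j(\theta_j)=\int g_j\,\D\mu\le\varepsilon\|\mu\|_\TV .
\]
Thus $\Gamma(S)\ge1/(2\varepsilon)\ge\ell^{-C}\lambda(M)$.

For (ii), assume $\Gamma=\Gamma(\ww)<\infty$, and let $P=\lceil D\Gamma M\rceil$ with $D$ a large constant. We claim that $\lambda(P)\lessapprox\Gamma$. If not, then $\lambda(P)\ge1$ and $\varepsilon\Gamma\le1/4$. Choose $\mu_i\in\ww$ with $A\mu_i=A\delta_{\theta_i}$ and $\|\mu_i\|_\TV\le\Gamma$, and form the $P\times P$ matrix
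\[
K_{ij}=\int_{U_j}g_j\,\D\mu_i .
\]
Its rank is at most $M$, and $K_{ii}\ge g_i(\theta_i)-\varepsilon\Gamma\ge1/2$. Since the $U_j$ are disjoint, its absolute row sums are at most $C\Gamma$, and so are the moduli of its eigenvalues. Hence $P/2\le\operatorname{tr}K\le C\Gamma M$, which is false for large $D$. This proves the claim. Finally $\lambda(P)\gtrsim\Gamma^{-\kappa/d}\lambda(M)$, so $\lambda(M)\lessapprox\Gamma^{1+\kappa/d}$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

We replace each neuron by a few neighbors at distance $O(w)$. This leaves a small error on a small fraction of the inputs. We interpolate the error by smooth bumps, and represent these with a further set of neurons that does not depend on the error.

On $\B$, the neurons with $-2\le t\le-1$ span the polynomials of degree at most $k$. Fix a finite set $S_{\rm pol}$ of them forming a basis. Every such polynomial $Q$ then satisfies
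\begin{equation}\label{eq:pol}
\|(Q(x_i))_{i\le N}\|_{S_{\rm pol}}\lesssim\sup_\B|Q| .
\end{equation}
The \emph{difference set} of two neurons is the set of indices $i$ such that exactly one of them is active at $x_i$. There are $O(N^d)$ activation patterns, hence $O(N^{2d})$ difference sets.

\begin{lem}\label{lem:nodes}
Let $Y\subset\{1,\dots,N\}$ and $0<w\le1$. There is a set $S\supset S_{\rm pol}$ with $|S|\lesssim(|Y|+1/w)^d$ such that, for every $\theta\in\Xi$,
\[
A\delta_\theta=y+e,\qquad \|y\|_S\lesssim1,\qquad \max_i|e_i|\lesssim w^k,
\]
where $e$ is supported in a union of $O(1)$ difference sets that are disjoint from $Y$.
\end{lem}

\begin{proof}
If $|t|>1$, then $\beta(\theta)\rho_\theta$ is a uniformly bounded polynomial on $\B$, and \eqref{eq:pol} applies with $e=0$.

If $|t|\le1$, then $u=(u',u'')=(n,t)/\|n\|_\infty$ lies in one of the $d$-dimensional boxes $F\times[-\sqrt d,\sqrt d]$, where $F$ is a facet of $[-1,1]^d$. For $u$ in these boxes, $\rho_u(x)=\sigma_m(u'\cdot x-u'')$ is a multiple of some $\beta(\theta)\rho_\theta$, with a factor between $c$ and $C$. Partition each box by a grid of mesh $w$ and by the activation pattern on $Y$. An arrangement of $s$ hyperplanes in $\R^d$ has $O(s^d)$ faces, so there are $O((|Y|+1/w)^d)$ classes.

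On each class, take a basis of the restrictions of the polynomials in $u$ of degree at most $k$. Choose nodes $u_j$ in the class at which the interpolation determinant has at least half its largest possible modulus. By Cramer's rule, the corresponding Lagrange functions $l_j$ are bounded by $2$ on the class. Let $S$ consist of $S_{\rm pol}$ and the neurons given by all the nodes.

Up to a bounded factor, the error is $e_i=\rho_u(x_i)-\sum_jl_j(u)\rho_{u_j}(x_i)$. It vanishes if $u$ and the nodes of its class are all active, or all inactive, at $x_i$. Otherwise $i$ lies in the difference set of $u$ and a node, which is disjoint from $Y$. In that case all the arguments of $\sigma_m$ are $O(w)$, so $|e_i|\lesssim w^k$.
\end{proof}

Inputs that are unusually close to each other are expensive to interpolate. To measure this, let $r=h/\ell$ and
\[
J_i=\{j\ne i:|x_j-x_i|<2r\},\qquad Z_i=\prod_{j\in J_i}\frac{4r}{|x_i-x_j|}\ge1 .
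\]

\begin{lem}\label{lem:weights}
With probability at least $1-C/\ell$, the inputs are distinct and $\sum_iZ_i^2\lesssim N\ell$.
\end{lem}

\begin{proof}
Let $\gamma=2-1/\ell$, so that $d-\gamma\ge1/\ell$. Conditioning on $x_i$ gives
\[
\E Z_i^\gamma\le\Big(1+C\int_{|z|<2r}(4r/|z|)^\gamma\,\D z\Big)^{N}\le\exp(CNr^d\ell)\lesssim1 .
\]
By Markov's inequality, $\sum_iZ_i^\gamma\le N\ell$ with probability at least $1-C/\ell$. Then $Z_i\le N\ell$ for all $i$, so $Z_i^2\le(N\ell)^{1/\ell}Z_i^\gamma\lesssim Z_i^\gamma$.
\end{proof}

From now on the inputs are fixed in this event. Let $\varpi$ be the uniform probability measure on $\Xi_0=S^{d-1}\times[-3,3]$, and let $a(\theta)=(\rho_\theta(x_i))_{i\le N}$. Norms of functions on $\Xi_0$ refer to $\varpi$.

\begin{lem}\label{lem:radon}
Every $e\in\R^N$ can be written as $e=\int a\,q\,\D\varpi+(Q(x_i))_{i\le N}$, where $Q$ is a polynomial of degree at most $k$ and
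\[
\|q\|_1\lesssim r^{-k}\sum_i|e_i|Z_i,\qquad \|q\|_2^2\lesssim r^{-2k-1}\sum_ie_i^2Z_i^2,\qquad \sup_\B|Q|\lesssim\|q\|_1 .
\]
\end{lem}

\begin{proof}
Fix $\chi\in C_c^\infty$, supported in the open unit ball, with $\chi(0)=1$. Put
\[
\varphi_i(x)=\chi\Big(\frac{x-x_i}r\Big)\prod_{j\in J_i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad \varphi=\sum_ie_i\varphi_i .
\]
Then $\varphi(x_i)=e_i$. On the support of $\varphi_i$, the $j$-th factor and $r$ times its gradient are bounded by $3r/|x_i-x_j|$. By Leibniz's rule, every derivative of a fixed order $s$ satisfies
\begin{equation}\label{eq:bump}
|\partial^s\varphi_i|\lesssim r^{-s}(1+|J_i|)^s(3/4)^{|J_i|}Z_i\lesssim\frac{r^{-s}Z_i}{1+|J_i|}.
\end{equation}
A point in the support of $\varphi_i$ lies in at most $1+|J_i|$ of the supports. The Cauchy--Schwarz inequality then bounds the Sobolev norms:
\begin{equation}\label{eq:sobolev}
\|\varphi\|_{H^s}^2\lesssim r^{d-2s}\sum_ie_i^2Z_i^2 .
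\end{equation}
This holds first for integer $s$, and then by interpolation for $s=m+(d-1)/2$.

With $\widehat\varphi(\xi)=\int\varphi(x)e^{-ix\cdot\xi}\D x$, Fourier inversion in polar coordinates reads
\[
\varphi(x)=\int_{S^{d-1}}F_\varphi(n,n\cdot x)\,\D n,\qquad
F_\varphi(n,t)=\frac1{2(2\pi)^d}\int_\R|\tau|^{d-1}\widehat\varphi(\tau n)e^{i\tau t}\,\D\tau .
\]
This is the Radon inversion formula. Apply Taylor's formula to $F_\varphi(n,\cdot)$ at $t=-3$. For $|x|<3$ it gives
\[
\varphi(x)=Q(x)+\int\rho_\theta(x)q(\theta)\,\D\varpi(\theta),
\]
where $q$ is a fixed multiple of $\partial_t^mF_\varphi$ and $Q$ has degree at most $k$. As $\varphi$ vanishes for $2<|x|<3$, we have $|Q|\lesssim\|q\|_1$ on this shell, and therefore on $\B$.

By Plancherel's theorem, $\|q\|_2^2\lesssim\int|\xi|^{2m+d-1}|\widehat\varphi(\xi)|^2\D\xi$. So \eqref{eq:sobolev} gives the $L^2$ bound.

For the $L^1$ bound, let $\psi$ be smooth and supported in $\B$. The function $\tau\mapsto\tau^m|\tau|^{d-1}\widehat\psi(\tau n)$ has $H^1(\R)$ norm at most $C\|\psi\|_{C^{m+d}}$. Hence $\|\partial_t^mF_\psi\|_{L^1(\Xi)}\lesssim\|\psi\|_{C^{m+d}}$. Passing from $\psi$ to $\psi((\cdot-x_i)/r)$ multiplies the left side by $r^{-k}$. By \eqref{eq:bump}, we get $\|\partial_t^mF_{\varphi_i}\|_{L^1(\Xi)}\lesssim r^{-k}Z_i$, and we sum over $i$.
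\end{proof}

\begin{lem}\label{lem:discrete}
Let $\mathcal Q\subset L^2(\varpi)$ have $O(N^d)$ elements, and let $P\ge N$ be an integer. There is a set $S\subset\Xi_0$ with $|S|\lesssim\ell P$ such that, for every $q\in\mathcal Q$,
\[
\Big\|\int a\,q\,\D\varpi\Big\|_S\lesssim\min\Big\{\|q\|_2,\ \|q\|_1+\sqrt{N/P}\,\|q\|_2\Big\}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:radon} and \eqref{eq:pol}, the vectors $a(\theta)$ with $\theta\in\Xi_0$ span $\R^N$. So $\Sigma=\int aa^\top\D\varpi$ is invertible. Put $|y|_\Sigma^2=y^\top\Sigma^{-1}y$ and $y_q=\int a\,q\,\D\varpi$. Then $|y_q|_\Sigma\le\|q\|_2$ and $\int|a|_\Sigma^2\,\D\varpi=N$.

Apply Theorem~\ref{thm:bss} to the vectors $(a(\theta),1)\in\R^{N+1}$. We get a set $S'=\{\theta_j\}$ of $O(N)$ points, and weights $\omega_j\ge0$ with $\sum_j\omega_j\le9$, such that $\Sigma'=\sum_j\omega_ja(\theta_j)a(\theta_j)^\top\succeq\Sigma$. Every $y\in\R^N$ equals $\sum_j\omega_j\big(a(\theta_j)^\top\Sigma'^{-1}y\big)a(\theta_j)$. By the Cauchy--Schwarz inequality, the coefficients have $\ell^1$ norm at most $3|y|_\Sigma$. Since $\beta\ge c$ on $\Xi_0$,
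\begin{equation}\label{eq:hilbert}
\|y\|_{S'}\lesssim|y|_\Sigma .
\end{equation}
This gives the first bound in the minimum.

For the second, draw $\vartheta_1,\dots,\vartheta_P$ independently with density $D=\frac12+\frac1{2N}|a|_\Sigma^2$ with respect to $\varpi$, and put
\[
\hat y_q=\frac1P\sum_{j=1}^P\frac{q(\vartheta_j)}{D(\vartheta_j)}\,a(\vartheta_j).
\]
The $\ell^1$ norm of these coefficients has mean $\|q\|_1$, and $\E|\hat y_q-y_q|_\Sigma^2\le2N\|q\|_2^2/P$. With probability at least $1/2$, neither quantity exceeds four times its mean. Among $C\ell$ independent repetitions, with positive probability every $q\in\mathcal Q$ has a successful one. Let $S$ consist of $S'$ and all the points drawn, and represent $y_q-\hat y_q$ by \eqref{eq:hilbert}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Lemma~\ref{lem:nodes} with $Y=\{1,\dots,N\}$ and $w=1$ gives a set $S_*$ of $O(N^d)$ neurons with $\Gamma(S_*)\lesssim1$. Hence every finite set $S$ satisfies
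\begin{equation}\label{eq:finite}
\Gamma(S)\lesssim\max_{\theta\in S_*}\|A\delta_\theta\|_S .
\end{equation}

Now let $0<w\le h$. Draw $\lceil C\ell/w\rceil$ indices independently, with probabilities proportional to $Z_i^2$. A set carrying more than a fraction $w$ of the total weight is missed with probability at most $N^{-C}$. So there is an outcome $Y$ that meets every difference set of this kind.

Apply Lemma~\ref{lem:nodes} with this $Y$ and $w$, obtaining a set $S_0$ of size $O((\ell/w)^d)$. For each $\theta\in S_*$, write $A\delta_\theta=y+e$ as in that lemma. By the choice of $Y$ and Lemma~\ref{lem:weights},
\[
\sum_{i:\,e_i\ne0}Z_i\le\sum_{i:\,e_i\ne0}Z_i^2\lesssim wN\ell .
\]
Lemma~\ref{lem:radon} represents $e$ by a pair $(q,Q)$ with
\[
\|q\|_1\lessapprox h^{-k}w^k\,wN=\lambda_1(w),\qquad
\|q\|_1\le\|q\|_2\lessapprox h^{-k-1/2}w^k\sqrt{wN}=\lambda_2(w).
\]
Apply Lemma~\ref{lem:discrete} to these functions $q$ with $P=\lceil w^{-d}\rceil$, obtaining a set $S_1$. Since $w\le h$ and $\sqrt N\le Nh$,
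\[
\sqrt{N/P}\,\lambda_2(w)\le\sqrt N\,(w/h)^{m+(d-1)/2}\le\lambda_1(w).
\]
By \eqref{eq:pol} and \eqref{eq:finite}, the set $S=S_0\cup S_1$ satisfies
\[
|S|\le C_2(\ell/w)^d,\qquad \Gamma(S)\le C+\ell^C\min\{\lambda_1(w),\lambda_2(w)\},
\]
for a constant $C_2$.

If $M\ge C_2\ell^dN$, take $w=\ell\,(C_2/M)^{1/d}\le h$ and use \eqref{eq:min}. If $2N\le M<C_2\ell^dN$, apply Theorem~\ref{thm:kpuu} to the space of certificates. By \eqref{eq:dual}, it gives $\Gamma_X(M)\lesssim\sqrt N\lessapprox\lambda(M)$.
\end{proof}

\appendix
\section{Concentration and discretization}\label{app}

The first result is a consequence of Bernstein's inequality in Hilbert spaces.

\begin{thm}[\cite{pinelis}]\label{thm:bernstein}
Let $\xi_1,\dots,\xi_n$ be independent copies of a random element $\xi$ of a separable Hilbert space, with $\|\xi\|\le R$ and $\E\|\xi\|^2\le s^2$. For $u\ge1$, with probability at least $1-2e^{-u}$,
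\[
\Big\|\frac1n\sum_i\xi_i-\E\xi\Big\|\le Cu\Big(\frac s{\sqrt n}+\frac Rn\Big),
\]
where $C$ is an absolute constant.
\end{thm}

The next theorem is proved in \cite{bss} for finite sums. Carath\'eodory's theorem reduces the version below to that case.

\begin{thm}[\cite{bss}]\label{thm:bss}
Let $v$ be a continuous map from a compact metric space to $\R^n$, let $\varpi$ be a Borel probability measure on that space, and let $V=\int vv^\top\D\varpi$. There are at most $4n$ points $\theta_j$ and weights $\omega_j\ge0$ with $V\preceq\sum_j\omega_jv(\theta_j)v(\theta_j)^\top\preceq9V$.
\end{thm}

\begin{thm}[{\cite[Theorem 2]{kpuu}}]\label{thm:kpuu}
For every $n$-dimensional space of bounded functions on a set, there are points $\theta_1,\dots,\theta_{2n}$ such that $\|g\|_\infty\le42\big(\sum_j|g(\theta_j)|^2\big)^{1/2}$ for all $g$ in the space.
\end{thm}

\end{document}
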